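# Breakdown Thresholds of Simultaneous Tensor Power Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous power iteration refines the top $k$ eigenvectors of an orthogonal tensor together, by alternating tensor contractions with QR decompositions. For symmetric tensors of order three in dimension $d>k$, we determine its worst-case sensitivity to small noise. The answer is governed by $\mu_k=(\lambda_1^{-2}+\dots+\lambda_k^{-2})^{-1/2}$ and does not involve the eigengaps. Larger noise can cause an almost total collapse. In exact arithmetic, for $d\ge 2k$ and any $n<k$, there is a perturbation of norm at most $1.5\mu_n$ under which the iteration, started at the true eigenvectors, keeps at most $n+\log_2k$ of their $k$ dimensions. We also show that the published starting condition, principal angles of at most $45^\circ$, is insufficient. The largest angle that suffices for all tensors lies between $25^\circ$ and $30^\circ$.

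## 1. Introduction

Many latent variable models can be learned by decomposing a noisy copy of an orthogonal tensor, and the tensor power method is a standard tool for this task (Anandkumar et al., 2014). In its usual form, it extracts one eigenvector at a time. Wang & Lu (2017) proposed to update $k$ vectors together and keep them apart with a QR decomposition, as one does for matrices. The attraction is that all $k$ vectors can then reach accuracy $\varepsilon$ in about $\log\log\frac1\varepsilon$ steps.

Their guarantee for this iteration has two hypotheses. The noise must have norm at most $\Delta\varepsilon/(2\sqrt k)$, where $\Delta=\min_{i\le k}(\lambda_i-\lambda_{i+1})/4$. Moreover, for each $m\le k$, the span of the first $m$ starting vectors must be within $45^\circ$ of the span of the first $m$ eigenvectors. How far can these hypotheses be relaxed? And when they fail, does the iteration lose only a few eigenvectors, or can the QR step spread the damage to all of them?

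**Our Results.** We answer these questions for symmetric orthogonal tensors of order three, with worst-case symmetric noise and exact arithmetic. The answers involve the quantities

$$\mu_m=\Big(\sum_{i\le m}\lambda_i^{-2}\Big)^{-1/2}.$$

Our main result is an example of collapse. Take any such tensor in dimension $d\ge2k$, and any $n<k$. We construct a perturbation of norm at most $1.5\mu_n$ under which the iteration leaves the exact solution and never returns. From step $1+\log_2k$ on, the span of its $k$ vectors captures at most $n+\log_2k$ dimensions of the top eigenspace, as measured by squared overlap.

Next, we prove a matching guarantee. From any start within $25^\circ$, noise of norm at most $\varepsilon\mu_k/140$ allows accuracy $\varepsilon$ in $\mathcal O(\log\log\frac1\varepsilon)$ steps, with no eigengap. This tolerance exceeds the previous one by a factor of $\Omega(\sqrt k)$ for every spectrum. For $k<d$ and small $\varepsilon$, it is optimal up to a constant for every tensor.

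To see what the two results say together, suppose that $d\ge2k$, that $\lambda_1\le2\lambda_k$, and that the noise has norm at most $\eta\lambda_k$ for a small $\eta$. From a good start, the iteration always retains $\Omega(\min\{k,\eta^{-2}\})$ eigenvectors. In the worst case it retains only $\mathcal O(\eta^{-2})+\log_2k$. Thus it keeps all of them when $\eta\ll k^{-1/2}$, and can lose a $1-o(1)$ fraction when $\eta\gg k^{-1/2}$.

Finally, we show that the $45^\circ$ condition has to be strengthened. Lemma 1 and Theorem 2 of Wang & Lu (2017) are false as stated, already for $d=3$, $k=2$ and no noise. For every tensor with $d\ge2k$, there are starts strictly within $45^\circ$ from which arbitrarily small noise leaves only $2+\log_2k$ dimensions. For suitable noiseless tensors, every angle above $30^\circ$ is too large.

These lower bounds concern this iteration, not all algorithms. Our counterexamples also choose the starting vectors, so they do not refute the end-to-end theorem of Wang & Lu (2017), which uses a randomized initialization. They show that such an initialization should aim for a smaller angle.

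**Related Works.** The closest later work that we know of is by Huang et al. (2018), who analyze an alternating version for asymmetric tensors and improve the initialization. Their noise condition still contains a term of order $\Delta\varepsilon/\sqrt R$, where $R$ is the rank. We do not study their variant. Sharan & Valiant (2017) prove convergence of an orthogonalized method from a random start, using periodic re-randomization and $\mathcal O(k(\log k+\log\log d))$ steps.

It is well known that orthogonalization passes errors from earlier vectors to later ones. The asymptotic covariance of deflation-based FastICA contains a sum over the earlier components (Ollila, 2010; Wei, 2015), which is a statistical analogue of $\mu_k^{-2}$. Those formulas describe small random errors in a fixed dimension. Our bounds are for worst-case noise and are uniform in $k$ and $d$, and the collapse is a nonlinear effect that such formulas do not show.

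Mu et al. (2017) observe in experiments that exact orthogonality constraints hurt greedy deflation. They also prove that greedy deflation with relaxed constraints, if each subproblem is solved exactly, tolerates noise of a constant relative size on full-rank tensors with comparable eigenvalues. So for such tensors and large $n$, the eigenvectors lost in our example can still be recovered from the noisy tensor.

**Organization of the paper.** Section 2 fixes the notation. Section 3 constructs the collapse, and Section 4 gives the matching guarantee. Section 5 treats the starting angle. The proofs are in the appendix.

## 2. Preliminaries

For a symmetric tensor $S$ of order three, write

$$S[x]=S(I_d,x,x)=\tfrac13\nabla_x S(x,x,x).$$

We use the operator norm, so $\|S[x]\|\le\|S\|\|x\|^2$. By a theorem of Banach (1938), $\|S\|=\max_{\|x\|=1}|S(x,x,x)|$. We say that $S$ is a tensor *on* a subspace $V$ if it is unchanged when its arguments are projected onto $V$.

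A *frame* is a matrix $Q$ with orthonormal columns $Q_1,Q_2,\dots$. For linearly independent $y_1,\dots,y_k$, let $\mathrm{GS}(y_1,\dots,y_k)$ be the frame given by the Gram–Schmidt process. Up to the signs of its columns, it is determined by the spans of $y_1,\dots,y_m$ for $m\le k$.

**The tensor decomposition problem.** There is an unknown tensor

$$T=\sum_{i\le d}\lambda_i\,u_i\otimes u_i\otimes u_i,\qquad \lambda_1\ge\dots\ge\lambda_d\ge0,\quad\lambda_k>0,$$

with orthonormal $u_1,\dots,u_d$. We are given $\bar T=T+\Phi$ for a symmetric $\Phi$, and we want $U=(u_1,\dots,u_k)$. Coordinates and supports always refer to the basis $u_1,\dots,u_d$. Thus $x_i=u_i^\top x$ and $T[x]=\sum_i\lambda_ix_i^2u_i$. Let $\mathcal U_m$ be the span of $u_1,\dots,u_m$.

The *iteration of $\bar T$* from a frame $Q^{(0)}$ is the tensor power phase of Wang & Lu (2017):

$$Q^{(t+1)}=\mathrm{GS}\big(\bar T[Q^{(t)}_1],\dots,\bar T[Q^{(t)}_k]\big).\tag{1}$$

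A step is *defined* when these $k$ vectors are independent. This is an open condition, and under it the step is continuous in the tensor and the frame. The step ignores the signs of the input columns, and the first $m$ columns evolve independently of the others.

We measure a frame in two ways. Let $\sin_m(Q)$ be the norm of the block $(u_i^\top Q_j)_{i>m,\,j\le m}$, which is the sine of the largest principal angle between $\mathcal U_m$ and the span of $Q_1,\dots,Q_m$. Put

$$s(Q)=\max_{m\le k}\sin_m(Q)\qquad\text{and}\qquad\mathrm{ov}(Q)=\|U^\top Q\|_F^2 .$$

The starting condition of Wang & Lu (2017) is $s(Q^{(0)})\le\sin45^\circ$. The *overlap* $\mathrm{ov}(Q)$ equals $k$ at the solution. It depends only on the span of $Q$, so a small overlap cannot be repaired by reordering or recombining the columns.

**Orthogonal Iteration: Matrices versus Tensors.** Two features of (1) are absent for matrices. First, a noise matrix of norm $\eta$ maps a frame to a matrix of norm at most $\eta$. In contrast, the vectors $\Phi[Q_j]$ can all point the same way, so their effects can add up. Second, an invertible matrix preserves linear independence, while a tensor with positive eigenvalues need not. If $a$ and $b$ have disjoint supports, then

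$$T\Big[\frac{a+b}{\sqrt2}\Big]=T\Big[\frac{a-b}{\sqrt2}\Big]=\frac{T[a]+T[b]}2 .\tag{2}$$

We will use the first feature to create one linear dependence, and the second to turn it into many.

## 3. Noise above the Threshold

Our main result is the following theorem, which we prove in Appendix A.4.

**Theorem 1.** *Suppose $d\ge2k$ and $1\le n<k$. For every $\eta>\sqrt2\,\mu_n$, there is a symmetric $\Phi$ with $\|\Phi\|\le\eta$ such that the iteration of $T+\Phi$ from $Q^{(0)}=U$ is defined at every step and satisfies*

$$\mathrm{ov}(Q^{(t)})\le n+\log_2k\qquad\text{for all }t\ge1+\log_2k .$$

The theorem holds for every spectrum, and the noise is a single tensor that does not change between steps. Apart from terms of arbitrarily small norm, $\Phi$ is a tensor on $\mathcal U_n$. The components $u_{n+1},\dots,u_k$ are therefore almost untouched in $\bar T$, and they are lost through the QR steps. Some of these steps are nearly singular, and we make no claim about random noise or fixed precision.

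The construction has three parts, given in the next three subsections.

### 3.1. One Free Column

Suppose that $\bar T[Q_j]$ lies in the span of the earlier images. Then an arbitrarily small extra perturbation decides the new column $j$, and we call that column free. Our first lemma says that one free column can rotate a whole list of later columns into pairs of the form in (2). The frames involved are generalized Helmert matrices (Lancaster, 1965).

For orthonormal $h_1,\dots,h_r$, define

$$M(h_1,\dots,h_r)=\Big(\frac{h_1+h_2}{\sqrt2},\frac{h_1-h_2}{\sqrt2},\frac{h_3+h_4}{\sqrt2},\frac{h_3-h_4}{\sqrt2},\dots\Big),$$

where the last column is $h_r$ if $r$ is odd. We prove the following in Appendix A.1.

**Lemma 1.** *Let $v_\rho=\sum_{i\le r}\rho^{\lceil i/2\rceil}h_i$. As $\rho\downarrow0$, the frame $\mathrm{GS}(v_\rho,h_1,\dots,h_{r-1})$ tends to $M(h_1,\dots,h_r)$, up to column signs.*

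### 3.2. The Cascade

By (2), each pair produces a free column at the next step. We use the first of these to pair up the remaining vectors again, and we send the others out of $\mathcal U_k$. Each step then halves the number of pairs and leaves one survivor.

To state this precisely, call the coordinates $i>k$ *outside* coordinates. A frame is *split* if its columns are divided into groups with pairwise disjoint supports, each of one of the following kinds.

- A *parked* column is a vector $u_i$ with $i>k$.
- A *single* is one column of any form.
- A *pair* is a column $(a+b)/\sqrt2$ and a later column $(a-b)/\sqrt2$, where the *halves* $a$ and $b$ are unit vectors with disjoint supports.

We also require that both columns of each pair come before both columns of the next pair. The *cells* of a split frame are the supports of its singles, the supports of its halves, and the singletons of all other coordinates. A coordinate is *unused* if every column vanishes on it.

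Let $\ell(0)=0$, and let $\ell(p)=\lfloor\log_2(2p)\rfloor$ for $p\ge1$. We prove the following in Appendix A.2.

**Lemma 2.** *Let $0\le n<k$, let $Z=\mathcal U_n^\perp$, and let $T_0=\sum_{i>n}\lambda_i'u_i^{\otimes3}$ with all $\lambda'_i>0$. Let $Q$ be a split frame in $Z$ with at most $k$ columns, having $\sigma$ singles, $p$ pairs, and at least $2p-1$ unused outside coordinates. For every $\delta>0$, there is a symmetric tensor $\Psi$ on $Z$ with $\|\Psi\|<\delta$ such that:*

1. *$\Psi[x]=0$ whenever $x$ is supported in one cell of $Q$.*
2. *For every symmetric $S$ on $Z$ close enough to $T_0+\Psi$, and every frame $Q^{(0)}$ in $Z$ close enough to $Q$, the iteration of $S$ is defined at every step and has $\mathrm{ov}(Q^{(t)})\le\sigma+\ell(p)+1$ for all $t\ge\ell(p)$.*

The first property is what lets one fixed tensor control many steps: the terms meant for later steps have no effect on the earlier split frames.

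### 3.3. Freeing the First Column

It remains to start the cascade. This is the only part that needs noise of a definite size. Consider the unit vector

$$w=\mu_n\sum_{i\le n}u_i/\lambda_i .$$

It satisfies $T[w]=\mu_nw$, and it is one of the eigenvectors of orthogonal tensors described by Robeva (2016). Deleting this direction from $T_n=\sum_{i\le n}\lambda_iu_i^{\otimes3}$ costs only $\sqrt2\mu_n$, and it forces the first $n$ images into a space of dimension $n-1$. Let $V=\mathcal U_n\cap w^\perp$. We prove the following in Appendix A.3.

**Lemma 3.** *For every $\eta>\sqrt2\mu_n$, there is a symmetric tensor $S_V$ on $V$ with $\|S_V-T_n\|<\eta$ whose iteration from $(u_1,\dots,u_{n-1})$ is defined at every step.*

After one step, the first $n-1$ columns span $V$ and column $n$ is free. Lemmas 1 and 2 then lead to Theorem 1.

## 4. Noise below the Threshold

We now show that the scale $\mu_n$ in Theorem 1 is the right one. Throughout this section, let $\xi=\|\Phi\|/\mu_k$. We prove the following in Appendix B.2.

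**Theorem 2.** *Suppose $s(Q^{(0)})\le\sin25^\circ$ and $\xi\le1/140$. Then the iteration is defined at every step, and for all $t\ge1$ and $j\le k$,*

$$\|Q^{(t)}_j-u_j\|\le2s(Q^{(t)})\le\max\{0.98^{2^t},\,116\,\xi\}.$$

So for $\varepsilon\in(0,1)$, noise of norm at most $\varepsilon\mu_k/140$ permits accuracy $\varepsilon$. To compare this with $\Delta\varepsilon/(2\sqrt k)$, note that $\lambda_{k+1-i}\ge4i\Delta$, and hence

$$\mu_k\ge\max\{3\Delta,\ \lambda_k/\sqrt k\}.$$

Up to constants, one may therefore either delete the factor $\sqrt k$ from the earlier condition or replace the gap by $\lambda_k$. Theorem 3 below shows that one cannot do both.

### 4.1. Progress in One Step

Below $30^\circ$, the entrywise square of a frame is diagonally dominant, which rules out coincidences such as (2). This gives the following lemma, proved in Appendix B.1.

**Lemma 4.** *Let $Q$ be a frame with $s=s(Q)<1/2$, and suppose that*

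$$g=\frac{s^2}{1-3s^2}+\frac{\xi}{1-4s^2}<\frac12 .$$

*Then the next frame $Q'$ is defined, $s(Q')\le g$, and $\|Q'_j-u_j\|\le2s(Q')$ for all $j\le k$.*

### 4.2. A Matching Example

For small noise, the term $\xi$ in Lemma 4 is exact, including its constant. We prove the following in Appendix B.3. The constants in the $\mathcal O(\cdot)$ terms are absolute.

**Theorem 3.** *Let $k<d$ and $0<\xi\le1/140$. Consider symmetric perturbations of norm $\xi\mu_k$ and starts with $s(Q^{(0)})\le\sin25^\circ$.*

1. *Every such perturbation and start give $\limsup_t s(Q^{(t)})\le\xi+\mathcal O(\xi^2)$.*
2. *Some perturbation gives $\liminf_t s(Q^{(t)})\ge\xi-\mathcal O(\xi^2)$ from every such start.*
3. *Some perturbation gives $\liminf_t\|Q_k^{(t)}-u_k\|\ge\xi/\sqrt2-\mathcal O(\xi^2)$ from every such start.*

When $\lambda_1\le2\lambda_k$, we have $\lambda_k/\sqrt m\le\mu_m\le2\lambda_k/\sqrt m$ for all $m\le k$. Applying Theorem 2 to the leading columns, and Theorem 1 with $n=\lfloor8/\eta^2\rfloor+1$, gives the count announced in the introduction. (If $n\ge k$, the second claim below is trivial.)

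**Corollary 1.** *Suppose $\lambda_1\le2\lambda_k$, $d\ge2k$ and $Q^{(0)}=U$. Let $\eta>0$ and $\varepsilon\in(0,1)$. For every symmetric $\Phi$ with $\|\Phi\|\le\eta\lambda_k$, the first $\min\{k,\lfloor(\varepsilon/(140\eta))^2\rfloor\}$ columns are eventually within $\varepsilon$ of their targets. For some such $\Phi$, the overlap is eventually at most $8/\eta^2+1+\log_2k$.*

## 5. The Starting Angle

We begin with a small example. Let $d=3$, $k=2$, $\Phi=0$ and $\lambda_1>\lambda_2>\lambda_3>0$, and start from

$$Q_1=\tfrac1{\sqrt2}(1,1,0),\qquad Q_2=\tfrac12(-1,1,\sqrt2).$$

Then $\sin_1(Q)=\sin_2(Q)=\sin45^\circ$, but $T[Q_2]=\frac12T[Q_1]+\frac12\lambda_3u_3$. The second column becomes $u_3$ in one step and stays there. This contradicts Lemma 1 and Theorem 2 of Wang & Lu (2017), however large the eigengaps are.

The failure is not limited to the boundary of the condition or to one column. A frame made of pairs already has angle $45^\circ$, so the cascade can start without Lemma 3. We prove the following in Appendix C.1.

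**Theorem 4.** *Suppose $k\ge2$ and $d\ge2k$. For every $\delta>0$, there are a symmetric $\Phi$ with $\|\Phi\|<\delta$ and a nonempty open set of starts with $s(Q^{(0)})<\sin45^\circ$ from which the iteration is defined at every step and has $\mathrm{ov}(Q^{(t)})\le2+\log_2k$ for all $t\ge\log_2k$.*

To go below $45^\circ$, we use a long chain of plane rotations, the standard parametrization of an orthogonal Hessenberg matrix (Gragg, 1986). The noiseless iteration preserves such chains. With equal eigenvalues and equal angles near $30^\circ$, its effect on the sine far along the chain is

$$s\longmapsto\frac{s^2}{1-2s^2},$$

which has a repelling fixed point at $\sin30^\circ$. This leads to the following theorem, proved in Appendix C.2.

**Theorem 5.** *For every $\theta\in(30^\circ,45^\circ)$, there are an integer $k$, an orthogonal tensor with $d=k+1$ and $\lambda_1>\dots>\lambda_d>0$, and a start with $s(Q^{(0)})=\sin\theta$, such that the noiseless iteration is defined at every step and $Q_k^{(t)}\to u_{k+1}$.*

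By Theorems 2 and 5, the supremum of the angles that guarantee correct noiseless convergence for all tensors lies in $[25^\circ,30^\circ]$. We have not determined its exact value.

## A. Proofs for Section 3

### A.1. Proof of Lemma 1

The first $i$ vectors span the same space as $h_1,\dots,h_{i-1}$ and the tail $\sum_{j\ge i}\rho^{\lceil j/2\rceil}h_j$. After normalization, this tail tends to $(h_i+h_{i+1})/\sqrt2$ if $i$ is odd and $i<r$, and to $h_i$ otherwise. So for each $i$, this span converges to that of the first $i$ columns of $M(h_1,\dots,h_r)$. ∎

### A.2. Proof of Lemma 2

We use induction on $p$, and we identify frames that differ only by column signs.

*The case $p=0$.* Take $\Psi=0$. The supports $B_j$ of the columns of $Q$ are disjoint. For a frame $X$, let $\beta(X)$ be the maximum over $j$ of the norm of the part of $X_j$ outside $B_j$. If $\beta(X)\le1/2$, then

$$S[X_j]=y_j+\mathcal O\big(\beta(X)^2+\|S-T_0\|\big),$$

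where $y_j$ is supported on $B_j$ and its norm lies between two positive constants. All constants here may depend on $T_0$ and $d$.

On the compact set of such lists $(y_j)$, the map $\mathrm{GS}$ only normalizes the columns, and it is Lipschitz near that set. Hence there are $c,C>0$ such that, whenever $\beta(X)^2+\|S-T_0\|\le c$, the next frame $X'$ is defined and

$$\beta(X')\le C\big(\beta(X)^2+\|S-T_0\|\big).$$

For a small enough $\beta_0\le1/\sqrt k$ and $\|S-T_0\|\le\beta_0/(2C)$, the condition $\beta\le\beta_0$ is therefore preserved forever. Under this condition, each single contributes at most $1$ to the overlap and each parked column at most $1/k$. The total is at most $\sigma+1$.

*The target frame for $p\ge1$.* Let $a_l,b_l$ be the halves of pair $l$, and put

$$g_l=(T_0[a_l]+T_0[b_l])/2 .$$

Since all $\lambda_i'$ are positive, $g_l$ has the same support as pair $l$. Choose basis vectors $f_1,\dots,f_p$ on distinct unused outside coordinates. Set $h_i=g_{i+1}/\|g_{i+1}\|$ for $i<p$, and $h_p=f_1$. Define a frame $Q^+$ as follows.

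- Parked columns stay, and each single $x$ becomes $T_0[x]/\|T_0[x]\|$.
- The first column of pair $1$ becomes the new single $g_1/\|g_1\|$.
- For $l\ge2$, the second column of pair $l$ becomes the parked column $f_l$.
- The remaining $p$ positions are the second column of pair $1$ and the first columns of pairs $2,\dots,p$. They receive the columns of $M(h_1,\dots,h_p)$ in order. If $p$ is odd, the last of these is the parked column $f_1$.

Then $Q^+$ is split, with $\sigma+1$ singles and $\lfloor p/2\rfloor$ pairs. It has at least $p-1\ge2\lfloor p/2\rfloor-1$ unused outside coordinates. Moreover, every cell of $Q$, and the support of every column of $Q$, lies within one cell of $Q^+$.

Let $\Psi^+$, with $\|\Psi^+\|<\delta$, be given by the induction hypothesis for $Q^+$. Let $\mathcal N$ be an open neighborhood of $(T_0+\Psi^+,Q^+)$ on which property 2 holds. By property 1, $\Psi^+[x]=0$ for every column $x$ of $Q$ and every $x$ supported in a cell of $Q$.

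*Steering to the target.* Let $v_1=\sum_{i\le p}\rho^{\lceil i/2\rceil}h_i$, and let $v_l=f_l$ for $l\ge2$. Define a symmetric tensor $\Theta$ by

$$\Theta(x,x,x)=6\sum_{l\le p}\langle a_l,x\rangle\langle b_l,x\rangle\langle v_l,x\rangle .$$

Then

$$\Theta[x]=2\sum_{l\le p}\Big(\langle a_l,x\rangle\langle b_l,x\rangle v_l+\langle a_l,x\rangle\langle v_l,x\rangle b_l+\langle b_l,x\rangle\langle v_l,x\rangle a_l\Big).$$

For each $l$, the vectors $a_l,b_l,v_l$ have disjoint supports, and the first two supports are cells of $Q$. If $x$ is supported in one cell, then at least two of the three inner products vanish for each $l$, so $\Theta[x]=0$. The same formula gives $\Theta[(a_l\pm b_l)/\sqrt2]=\pm v_l$.

Put $\Psi=\Psi^++\kappa\Theta$ with $\kappa>0$. This tensor has property 1. Under $T_0+\Psi$, pair $l$ is mapped to $g_l+\kappa v_l$ and $g_l-\kappa v_l$, and every other column $x$ is mapped to $T_0[x]$. Replacing $g_l-\kappa v_l$ by $v_l$ changes the span of no initial segment of this list.

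As $\kappa\downarrow0$ with $\rho$ fixed, the modified list tends to one with $g_l,v_l$ in the positions of pair $l$. In the limiting list, each vector other than $v_1,g_2,\dots,g_p$ is nonzero and orthogonal to all the rest. The vectors $v_1,g_2,\dots,g_p$ occur in this order, and they are independent because $v_1$ has a nonzero component along $f_1$. By Lemma 1, the Gram–Schmidt frame of the limiting list tends to $Q^+$ as $\rho\downarrow0$.

Now choose $\rho$ small, and then $\kappa$ small. We obtain $\|\Psi\|<\delta$, the step from $Q$ is defined, and its result $Q'$ satisfies $(T_0+\Psi,Q')\in\mathcal N$. By continuity, every $(S,Q^{(0)})$ near $(T_0+\Psi,Q)$ also enters $\mathcal N$ in one step. Since $\ell(p)=\ell(\lfloor p/2\rfloor)+1$, property 2 follows. ∎

### A.3. Proof of Lemma 3

Let $P$ be the orthogonal projection onto $V$. For $y,z\in\mathcal U_n$, we have $T_n(w,y,z)=\mu_n\langle y,z\rangle$. Given a unit vector $x$, write its projection onto $\mathcal U_n$ as $y+\alpha w$ with $y=Px$. Then

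$$|T_n(x,x,x)-T_n(y,y,y)|=\mu_n\big|3\alpha\|y\|^2+\alpha^3\big|\le\mu_n(3|\alpha|-2|\alpha|^3)\le\sqrt2\mu_n .$$

Thus $\|T_n-T_n(P,P,P)\|\le\sqrt2\mu_n$. This settles the case $n=1$. For $n\ge2$, it remains to show that the iteration is defined at every step for a dense set of symmetric tensors $S$ on $V$.

Since $w_n\ne0$, the vectors $Pu_1,\dots,Pu_{n-1}$ form a basis of $V$. We may start from them, because $S[u_j]=S[Pu_j]$.

Replace $\mathrm{GS}$ by its division-free form. In this form, the $j$-th output is the component of $y_j$ orthogonal to $y_1,\dots,y_{j-1}$, multiplied by the Gram determinant of these earlier vectors. The outputs are polynomials in the inputs. They are positive multiples of the usual outputs when the inputs are independent, and one of them is zero otherwise. Rescaling columns does not affect later directions. So the iteration is defined at every step exactly when countably many polynomials in $S$ are nonzero, namely the determinants in $V$ of the division-free iterates.

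None of these polynomials vanishes identically. To see this, let $B=\mathrm{GS}(Pu_1,\dots,Pu_{n-1})$ and $S=\sum_jB_j^{\otimes3}$. In the basis $B$, the first images form an upper triangular matrix with positive diagonal. Every iterate from step one on is therefore $B$.

It follows that the exceptional tensors lie in a countable union of null sets, whose complement is dense. ∎

### A.4. Proof of Theorem 1

Take $S_V$ from Lemma 3, and let $\delta=(\eta-\|S_V-T_n\|)/3$. Let $Z=\mathcal U_n^\perp$. Obtain a tensor $T_0$ on $Z$ from $T-T_n$ by raising each zero $\lambda_i$ to $\delta$. This change has norm at most $\delta$.

The frame $Q^*=M(u_{n+1},\dots,u_{k+1})$ is split. It has $k-n+1$ columns, no singles, and $p\le k/2$ pairs, and it has $d-k-1\ge2p-1$ unused outside coordinates. Let $\Psi$ be given by Lemma 2. By Lemma 1, there is $v\in Z$ such that

$$X=\mathrm{GS}(v,u_{n+1},\dots,u_k)$$

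is, up to signs, close enough to $Q^*$ for property 2 to apply.

Define a symmetric tensor by $\Gamma(x,x,x)=3\langle w,x\rangle x_n\langle v,x\rangle$, so that

$$\Gamma[x]=\langle w,x\rangle x_n\,v+\langle w,x\rangle\langle v,x\rangle u_n+x_n\langle v,x\rangle w .$$

We have $\Gamma[u_n]=w_nv$. We also have $\Gamma[x]=0$ if $x\in V$, if $x\in Z$, or if $x=u_j$ with $j<n$. Choose $\kappa>0$ with $\kappa\|\Gamma\|\le\delta$, and set

$$\bar T=S_V+T_0+\Psi+\kappa\Gamma .$$

Then $\|\bar T-T\|\le\eta$.

Consider the first step from $U$.

- The first $n-1$ images are $S_V[u_j]$, and they span $V$.
- The $n$-th image is $\kappa w_nv$ plus a vector of $V$.
- For $n<j\le k$, the $j$-th image is $\lambda_ju_j$, by property 1 of $\Psi$.

Hence $Q^{(1)}$ consists of a basis of $V$ followed by $X$.

On $V$ we have $\bar T[x]=S_V[x]\in V$, and on $Z$ we have $\bar T[x]=(T_0+\Psi)[x]\in Z$. So the two groups of columns evolve separately from now on. Their steps are always defined, by Lemmas 3 and 2 respectively. The first group contributes $n-1$ to the overlap. From step $1+\ell(p)$ on, the second contributes at most $\ell(p)+1$. Since $\ell(p)\le\log_2k$, the theorem follows. ∎

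## B. Proofs for Section 4

### B.1. Proof of Lemma 4

Write $q_{ij}=u_i^\top Q_j$. We first record a fact about any frame with $s(Q)=s$:

(∗) *In each row and each column of the matrix $(q_{ij}^2)$, the entries below the diagonal sum to at most $s^2$, and so do the entries above the diagonal. In particular, $q_{jj}^2\ge1-2s^2$.*

The part of a row or column below the diagonal lies in a block $(q_{ij})_{i>m,\,j\le m}$ with $m\le k$, whose norm is at most $s$. The part above the diagonal lies in a block $B=(q_{ij})_{i\le m<j}$. If $A=(q_{ij})_{i,j\le m}$, then $\sigma_{\min}(A)^2\ge1-s^2$ and $AA^\top+BB^\top\preceq I$. Thus $\|B\|\le s$, which proves (∗).

Fix $m\le k$. Let $H=(q_{ij}^2)_{i\le d,\,j\le m}$, let $H_1$ be its first $m$ rows, and let $H_2$ be the other rows. Split $\Lambda=\mathrm{diag}(\lambda_i)$ into $\Lambda_1$ and $\Lambda_2$ in the same way. The first $m$ images form the matrix $Y=\Lambda H+E$, where $E_j=\Phi[Q_j]$.

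By (∗), $H_1$ is strictly diagonally dominant by columns, with a positive diagonal and a margin of at least $1-4s^2$. Hence $\det H_1>0$, and each column of $H_1^{-1}$ has $\ell_1$ norm at most $1/(1-4s^2)$. We can write

$$YH_1^{-1}\Lambda_1^{-1}=\begin{pmatrix}I_m\\G\end{pmatrix}+W,\qquad G=\Lambda_2H_2H_1^{-1}\Lambda_1^{-1},\quad W=EH_1^{-1}\Lambda_1^{-1}.\tag{3}$$

Column $j$ of $W$ has norm at most $\|\Phi\|/((1-4s^2)\lambda_j)$. Therefore

$$\|W\|\le\|W\|_F\le\frac{\|\Phi\|}{(1-4s^2)\mu_m}\le\frac\xi{1-4s^2}<\frac12 .\tag{4}$$

To bound $G$, write $H=C+L$, where $L$ is the part strictly below the diagonal. A nonnegative matrix whose row and column sums are at most $s^2$ has norm at most $s^2$. So (∗) gives

$$\|Lx\|\le s^2\|x\|\qquad\text{and}\qquad\|Cx\|\ge(1-3s^2)\|x\| .$$

Since $Cx\in\mathcal U_m$, the angle between $Hx$ and $\mathcal U_m$ is at most $\alpha=\arcsin\frac{s^2}{1-3s^2}$. Thus $\|H_2H_1^{-1}\|\le\tan\alpha$. The eigenvalues are sorted, so $\|G\|\le\tan\alpha$ as well.

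The vector $(x,Gx)$ has norm at least $\|x\|$ and makes an angle of at most $\alpha$ with $\mathcal U_m$. Adding $Wx$ turns it by at most $\arcsin\|W\|$. Hence $Y$ has full rank and $\sin_m(Q')\le\sin\alpha+\|W\|\le g$.

It remains to check the signs. By (3) and (4), the first $m$ rows of $Y$ have positive determinant. So all leading principal minors of $Q'$ are positive. Write its leading $j\times j$ block as $\left(\begin{smallmatrix}A&b\\c^\top&q\end{smallmatrix}\right)$, and let $s'=s(Q')<1/2$. The Schur complement is positive, so (∗) gives

$$q>c^\top A^{-1}b\ge-\frac{s'^2}{\sqrt{1-s'^2}}>-0.3 .$$

Since $q^2\ge1-2s'^2>1/2$, we must have $q>0$. (For $j=1$ this is immediate.) Finally,

$$\|Q'_j-u_j\|^2=2(1-q)\le2(1-q^2)\le4s'^2 .\qquad∎$$

### B.2. Proof of Theorem 2

We have $\sin25^\circ<0.423$. For $s\le0.423$ and $\xi\le1/140$, the bound in Lemma 4 satisfies

$$g\le2.16s^2+3.52\xi\le\max\{2.3s^2,\,58\xi\}\le0.423 .$$

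The middle inequality holds because $2.16/2.3+3.52/58<1$. Since $2.3\cdot0.423<0.98$, induction gives

$$s(Q^{(t)})\le\max\{0.423\cdot0.98^{2^t-1},\,58\xi\}.$$

The theorem now follows from the last claim of Lemma 4. ∎

### B.3. Proof of Theorem 3

For all large $t$, Theorem 2 gives $s=s(Q^{(t)})\le58\xi$. One more application of Lemma 4 proves the first claim.

For the other claims, let $\eta=\xi\mu_k$, fix $1\le m\le k$, and put $r(x)^2=\sum_{i\le m}x_i^2$. Define

$$\Phi(x,x,x)=\eta\big(3x_{m+1}r(x)^2-x_{m+1}^3\big).$$

The identity $3\cos\phi\sin^2\phi-\cos^3\phi=-\cos3\phi$ shows that $\|\Phi\|=\eta$. For a unit vector $x$, the vector $\Phi[x]$ differs from $\eta\,r(x)^2u_{m+1}$ by at most $2\eta|x_{m+1}|$ in norm.

Take $Q=Q^{(t)}$ with $t$ large, and use the notation of Appendix B.1. The numbers $r(Q_j)^2$, for $j\le m$, are the column sums of $H_1$. Hence

$$E=\eta\,u_{m+1}\mathbf 1^\top H_1+E',$$

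where each column of $E'$ has norm at most $2\eta s$. As in (4), $E'$ contributes $\mathcal O(\xi^2)$ to $W$, and we also have $\|G\|=\mathcal O(\xi^2)$. By (3), the span of $Q'_1,\dots,Q'_m$ is the image of a linear map on $\mathcal U_m$ of the form

$$x\longmapsto x+\eta\Big(\sum_{i\le m}\frac{x_i}{\lambda_i}\Big)u_{m+1}+\mathcal O(\xi^2\|x\|).\tag{5}$$

Taking $x_i=\mu_m/\lambda_i$ shows that this span contains a unit vector whose coordinate $m+1$ is $\eta/\mu_m+\mathcal O(\xi^2)$. With $m=k$, this proves the second claim.

For the third claim, we compare two choices of $m$.

- If $k\ge2$ and $m=k-1$, the unit vector just found is orthogonal to $Q'_k$. Hence $\|Q'_k-u_k\|\ge\eta/\mu_{k-1}-\mathcal O(\xi^2)$.
- If $m=k$, then $Q'_k=u_k+\mathcal O(\xi)$ is the image under (5) of some $x=u_k+\mathcal O(\xi)$. Its coordinate $k+1$ gives $\|Q'_k-u_k\|\ge\eta/\lambda_k-\mathcal O(\xi^2)$.

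For $k=1$, the second choice suffices. For $k\ge2$, we have $(\eta/\mu_{k-1})^2+(\eta/\lambda_k)^2=\xi^2$, so one of the two choices suffices. ∎

## C. Proofs for Section 5

### C.1. Proof of Theorem 4

Obtain $T_0$ from $T$ by raising each zero $\lambda_i$ to $\delta/2$. The split frame $M(u_1,\dots,u_k)$ has $\lfloor k/2\rfloor$ pairs, at most one single, and at least $k$ unused outside coordinates. Apply Lemma 2 with $n=0$ and with $\delta/2$ in place of $\delta$, and take $\Phi=T_0+\Psi-T$. The conclusion then holds on an open neighborhood of this frame.

Replace each pair by the columns

$$\cos\theta\,u_{2l-1}+\sin\theta\,u_{2l}\qquad\text{and}\qquad\sin\theta\,u_{2l-1}-\cos\theta\,u_{2l}.$$

For $\theta$ slightly below $45^\circ$, the resulting frame lies in the neighborhood and has $s=\sin\theta$. Since $s$ is continuous, the part of the neighborhood where $s<\sin45^\circ$ is open and nonempty. ∎

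### C.2. Proof of Theorem 5

A *chain* with angles $\phi_1,\dots,\phi_k\in(0,\pi)$ is the frame defined by $z_1=u_1$ and

$$Q_m=\cos\phi_m\,z_m+\sin\phi_m\,u_{m+1},\qquad z_{m+1}=-\sin\phi_m\,z_m+\cos\phi_m\,u_{m+1}.$$

Here $z_m$ is a unit normal to $Q_1,\dots,Q_{m-1}$ within $\mathcal U_m$. The chains are exactly the frames in which each $Q_m$ lies in $\mathcal U_{m+1}$ and has a positive coordinate $m+1$. They satisfy $\sin_m(Q)=\sin\phi_m$. Put $\tau_m=|\tan\phi_m|\in(0,\infty]$.

Suppose that all $\lambda_i$ are positive. The images are

$$Y_m=\cos^2\phi_m\,T[z_m]+\lambda_{m+1}\sin^2\phi_m\,u_{m+1}.$$

They are independent, and the next frame is again a chain. Marking its data with primes, we get

$$\tau'_m=\frac{\lambda_{m+1}\tau_m^2}{|\langle z'_m,T[z_m]\rangle|}\ge\frac{\lambda_{m+1}}{\lambda_1}\tau_m^2 .\tag{6}$$

First let all $\lambda_i=1$. If $m\ge2$ and $\tau_{m-1}\le1$, then

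$$T[z_m]=\sin^2\phi_{m-1}\,T[z_{m-1}]+\cos^2\phi_{m-1}\,u_m=\tau_{m-1}^2Y_{m-1}+(1-\tau_{m-1}^2)u_m .$$

We have $z'_m\perp Y_{m-1}$ and $\langle z'_m,u_m\rangle=\cos\phi'_{m-1}$, so (6) becomes

$$\tau'_m=\frac{\tau_m^2}{(1-\tau_{m-1}^2)\,|\cos\phi'_{m-1}|}.\tag{7}$$

Start with every angle equal to $\theta$. The value $\tau_m^{(t)}$ does not depend on the length $k\ge m$ of the chain, so it is defined for all $m$ and $t$. We claim that $\tau_m^{(t)}>1$ for some $m$ and $t$.

Suppose not. Then all these values are strictly below $1$, because $\tau_{m-1}=1$ would give $\tau'_m=\infty$ in (7). Let $\theta_t=\liminf_{m\to\infty}\arctan\tau_m^{(t)}$. Taking lower limits in (7) shows that $\theta_t<45^\circ$ and

$$\tan\theta_{t+1}\ge\frac{\tan^2\theta_t}{(1-\tan^2\theta_t)\cos\theta_{t+1}},\qquad\text{that is,}\qquad\sin\theta_{t+1}\ge\frac{\sin^2\theta_t}{1-2\sin^2\theta_t}.$$

The function $s/(1-2s^2)$ is increasing and greater than $1$ on $(1/2,1/\sqrt2)$. Since $\sin\theta_0>1/2$, the sequence $\sin\theta_t$ grows at least geometrically. This is impossible, which proves the claim.

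Fix $m$ and $t$ with $\tau_m^{(t)}>1$, and set $k=m$ and $d=k+1$. By continuity, we can choose $\lambda_1>\dots>\lambda_d$ so close to $1$ that $\tau_k^{(t)}>\lambda_1/\lambda_{k+1}$. By (6), the quantity $(\lambda_{k+1}/\lambda_1)\tau_k$, which now exceeds $1$, is at least squared at every later step. Hence $\tau_k\to\infty$, and column $k$ converges to $u_{k+1}$. ∎
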